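\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ESD}{ESD}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eur}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{Detection-time spectra for monitored Haar products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Summing $B_L^\dagger B_L$ over all lengths $L$ of a corank-one monitored Haar
product gives the $N\times N$ operator of mean detection times. We determine
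its spectrum. For both the unitary and orthogonal ensembles, the eigenvalues
divided by $N$ have a limiting law with moments $(p+1)^{p-1}/p!$, the largest
eigenvalue is asymptotic to $\eur N$, and the smallest ones converge to
$1,2,3,\ldots$ with independent Gamma corrections of order $1/\log N$. For the
unitary ensemble we find the joint law at every $N$. It is a determinantal
ensemble built from Dickman's function. In that case we also prove
Tracy--Widom fluctuations for the largest eigenvalue, and show that at heights
of order $\log^2N$ the spectrum converges to Dyson Brownian motion started from
the integer lattice.
\end{abstract}
\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

A particle moves among $N$ channels, one of which is watched by a detector.
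Between consecutive readings the channels are mixed by independent Haar unitary
matrices $S_1,S_2,\ldots$. If $P$ projects onto the $N-1$ unwatched channels,
then a unit input $v$ escapes the first $L$ readings with probability
$\|B_Lv\|^2$, where
\[
  B_L=(PS_L)\cdots(PS_1),\qquad B_0=I.
\]
Beenakker \cite{Beenakker} studied these products for $L\sim\tau N$, and Lee
\cite{Lee} proved that the eigenvalue distribution of $B_L^\dagger B_L$ then
tends to the free multiplicative Poisson law $\mu_\tau$.

In both works the experiment ends after a prescribed number of steps. We let it
run until the detector clicks, and ask how long a well-chosen state can stay
undetected. Given the matrices $S_j$, the expected number of steps is
$v^\dagger Tv$, where
\begin{equation}\label{eq:T}
  T=\sum_{L\ge0}B_L^\dagger B_L .
\end{equation}
We call the eigenvalues of $T$ the \emph{proper detection times}, after the
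proper delay times of chaotic scattering \cite{BFB}. A state chosen without
knowledge of the $S_j$ lasts $N$ steps on average. The upper edges of the laws
$\mu_\tau$ are $1$ for $\tau\le1$ and $\tau\eur^{1-\tau}$ for $\tau\ge1$. They
integrate to $3$, which would suggest the answer $3N$ if one state were optimal
at all lengths. But the summands in \eqref{eq:T} do not commute, and we show
that the answer is asymptotically $\eur N$.

Our main observation is that the spectrum of $T$ is exactly solvable. For $N=2$
its random part is the stationary state of the chain $y\mapsto U(1+y)$, with
$U$ uniform on $[0,1]$. This is the Dickman distribution, familiar from the
count of integers without large prime factors \cite{Tenenbaum,Vervaat}. For
general $N$ it is the stationary state of $N-1$ non-intersecting copies of the
same chain. We diagonalize the chain and obtain an explicit determinantal
ensemble.

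The lower end of the spectrum is unusual. The shortest detection times converge
to the integers with no rescaling, and their corrections are asymptotically
independent. Level repulsion becomes visible at height $\log^2N$. There we find
the process of Johansson \cite{Johansson} and Katori--Tanemura \cite{KT}, which
interpolates between a lattice and the sine process. The same interpolation
occurs for Lyapunov exponents of Ginibre products \cite{ABK}.

The operator $T$ is a matrix perpetuity, that is, a fixed point in law of a
random affine map. The closest solvable examples have invertible coefficients
and heavy-tailed solutions. They are the matrix Dufresne identity of
Rider--Valk\'o \cite{RV}, the continuum Kesten recursion of
Gauti\'e--Bouchaud--Le Doussal \cite{GBL}, and the discrete models of
Arista--Bisi--O'Connell \cite{ABO}. Free perpetuities and the spectral
distributions of matrix perpetuities are studied in \cite{BKS,KS}. In our case
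the coefficient is a corank-one projection, so the corresponding free equation
degenerates to $X\overset{d}{=}1+X$ and has no solution. For mean detection
times of prescribed states under a fixed unitary or Hamiltonian, see
\cite{GVWW,KBZ}. To our knowledge the spectrum of \eqref{eq:T} has not been
considered before.

Section~\ref{sec:setup} contains the statements. In
Section~\ref{sec:recursion} we derive the fixed-point equation and the global
law, using the one-step expansion of \cite{Lee}. Section~\ref{sec:dickman}
solves the unitary model. Sections~\ref{sec:longest} and~\ref{sec:shortest}
treat the longest and the shortest detection times.

%-----------------------------------------------------------------------
\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

Throughout, $N\ge2$, $n=N-1$, and $P$ is a deterministic orthogonal projection
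of rank $n$. In the \emph{unitary ensemble} ($\beta=2$) the $S_j$ are
independent and Haar distributed on $U(N)$. In the \emph{orthogonal ensemble}
($\beta=1$) they are independent and Haar distributed on $O(N)$, and $P$ is
real. In either case $\E B_L^\dagger B_L=(1-1/N)^LI$. Hence \eqref{eq:T}
converges almost surely and $\E T=NI$. We list the eigenvalues of $T$ in
increasing order,
\[
  \lambda_1\le\lambda_2\le\cdots\le\lambda_N .
\]
We write $\tr=N^{-1}\Tr$, $\ESD$ for the empirical spectral distribution, and
$\gamma$ for Euler's constant. The positive constants $c$ and $C$ do not depend
on $N$ and may change between lines.

For $k\ge1$, let $\rho_k$ be the continuous function on $[0,\infty)$ with
\begin{equation}\label{eq:rho}
  \rho_k(y)=1\quad(0\le y\le1),
  \qquad
  y\rho_k'(y)=-k\rho_k(y-1)\quad(y>1).
\end{equation}
Thus $\rho_1$ is Dickman's function. Define the entire functions
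\begin{equation}\label{eq:Phi}
  J(s)=\int_0^s\frac{\eur^u-1}{u}\,du,
  \qquad
  \Phi(s)=-s\,\eur^{\gamma+J(s)},
  \qquad\text{so that}\quad
  \frac{\Phi'(s)}{\Phi(s)}=\frac{\eur^s}{s},
\end{equation}
and the polynomials
\begin{equation}\label{eq:p}
  p_k(x)=-\frac1{2\pi\ii}\oint\eur^{s(x+1)}\Phi(s)^{-k}\,ds .
\end{equation}
The contour winds once around $0$ in the positive direction.

\begin{theorem}[The Dickman ensemble]\label{thm:exact}
In the unitary ensemble, $\lambda_1=1$, and the variables
$y_k=\lambda_{k+1}-2$, $1\le k\le n$, have joint density
\begin{equation}\label{eq:density}
  \frac{\eur^{-\gamma n(n+1)/2}}{\prod_{k=0}^{n-1}k!}\,
  \prod_{i<j}(y_i-y_j)\,\det\bigl[\rho_k(y_i)\bigr]_{i,k=1}^n
\end{equation}
on $0<y_1<\cdots<y_n$. They form a determinantal point process with kernel
\[
  K_n(x,y)=\sum_{k=1}^np_k(x)\rho_k(y).
\]
\end{theorem}

\begin{theorem}[Global law]\label{thm:global}
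In both ensembles, for every integer $p\ge1$,
\[
  \tr(T/N)^p\xrightarrow{L^2}M_p:=\frac{(p+1)^{p-1}}{p!}
  \qquad(N\to\infty).
\]
Consequently $\ESD(T/N)$ converges weakly in probability to the law $\nu$ on
$[0,\eur]$ whose density is $b/\pi$ at the point
$\frac{\sin b}{b}\,\eur^{b\cot b}$, for $0<b<\pi$.
\end{theorem}

\begin{theorem}[The longest detection time]\label{thm:top}
In both ensembles, $\lambda_N/N\to\eur$ in probability. In the unitary
ensemble,
\[
  \frac{\lambda_N-\eur N}{(\eur N/2)^{1/3}}
\]
converges in distribution to the GUE Tracy--Widom law.
\end{theorem}

\begin{theorem}[The shortest detection times]\label{thm:bottom}
In both ensembles, $\lambda_1=1$ and $\lambda_j\ge j$ for all $j$, almost
surely. For each fixed $k\ge2$,
\[
  \bigl((\lambda_j-j)\log N\bigr)_{j=2}^{k}
  \xrightarrow{d}(\Gamma_1,\ldots,\Gamma_{k-1}),
\]
where the $\Gamma_j$ are independent and $\beta\Gamma_j$ is chi-squared with
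$\beta j$ degrees of freedom.
\end{theorem}

Since $\Gamma_j$ has variance $2j/\beta$, one expects neighbouring eigenvalues
to interact when $j$ has order $\log^2N$. For $\sigma>0$ put
\begin{equation}\label{eq:lattice-kernel}
  \mathcal K_\sigma(X,Y)
  =\frac1{2\pi}\sum_{j\in\Z}\int_{-\pi}^{\pi}
  \eur^{\ii\omega X+\sigma\omega^2/2}\,
  \eur^{-\ii(\omega+2\pi j)Y-\sigma(\omega+2\pi j)^2/2}\,d\omega .
\end{equation}
This is the correlation kernel, at time $\sigma$, of non-colliding standard
Brownian motions started from all points of $\Z$ \cite{Johansson,KT}. Its
$j=0$ term is the sine kernel, and the remaining sum tends to zero as
$\sigma\to\infty$.

\begin{theorem}[Melting of the lattice]\label{thm:melt}
Consider the unitary ensemble. Let $m=m_N$ be integers with
$m/\log^2N\to\sigma\in(0,\infty)$, and define $a>0$ by $a\eur^a=n/m$. Then the
point process
\[
  \Bigl\{\lambda_j-m-\frac{m}{1+a}\;:\;1\le j\le N\Bigr\}
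\]
converges in distribution, for the vague topology, to the determinantal process
with kernel $\mathcal K_\sigma$.
\end{theorem}

We do not prove orthogonal analogues of Theorems~\ref{thm:exact}
and~\ref{thm:melt} or of the Tracy--Widom limit. Local statistics in the
interior of the support of $\nu$ are not treated either.

%-----------------------------------------------------------------------
\section{The compression recursion and the global law}\label{sec:recursion}
%-----------------------------------------------------------------------

This section applies to both ensembles. Let $u$ be a uniform unit vector, real
or complex according to $\beta$ and independent of $T$. Put
$\Pi=I-uu^\dagger$. The compression of $T$ to $u^\perp$ has eigenvalues
$\kappa_k\in[\lambda_k,\lambda_{k+1}]$, $1\le k\le n$, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
  \prod_{k=1}^n(\kappa_k-z)=\det(T-z)\;u^\dagger(T-z)^{-1}u .
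\end{equation}
In an eigenbasis of $T$ we can write $|u_i|^2=w_i/\sum_jw_j$, where the
$\beta w_i$ are independent $\chi^2_\beta$ variables, independent of $T$. If
$\lambda_k<\lambda_{k+1}$, then $\kappa_k$ is the unique solution in
$(\lambda_k,\lambda_{k+1})$ of
\begin{equation}\label{eq:secular}
  \sum_{i=1}^N\frac{w_i}{\lambda_i-z}=0 .
\end{equation}
The matrix $T'=I+\Pi T\Pi$ has eigenvalues
\begin{equation}\label{eq:step}
  \lambda_1'=1,\qquad\lambda_{k+1}'=1+\kappa_k .
\end{equation}
The same rule $\lambda\mapsto\lambda'$ defines a Markov chain on ordered
spectra contained in $[1,\infty)$.

\begin{lemma}[Stationarity]\label{lem:stationary}
The matrices $T$ and $T'$ have the same law. From every initial spectrum, the
chain \eqref{eq:step} converges in law to the spectrum of $T$. Almost surely,
$T$ has simple spectrum, $\lambda_1=1$, and $\lambda_k\ge k$ for all $k$.
\end{lemma}

\begin{proof}
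Let $\mathcal R_j(X)=I+S_j^\dagger PXPS_j$. Suppose that $X$ is independent of
$S_j$ and that its law is invariant under conjugation. Then $\mathcal R_j(X)$
also has an invariant law. Moreover
\[
  \mathcal R_j(X)=I+(S_j^\dagger PS_j)(S_j^\dagger XS_j)(S_j^\dagger PS_j),
\]
and $S_j^\dagger XS_j$ is a copy of $X$ independent of $S_j$. So
$\mathcal R_j(X)$ has the law of $I+\Pi X\Pi$, with $\Pi$ independent of $X$.
The law of $T$ is invariant, and $T=\mathcal R_1(\widetilde T)$, where
$\widetilde T$ is built from $S_2,S_3,\ldots$. This proves the first claim.

Next take an invariant $X$ with a prescribed spectrum, independent of all the
$S_j$. After $L$ steps the chain has the law of the spectrum of
\[
  \mathcal R_1\circ\cdots\circ\mathcal R_L(X)
  =\sum_{\ell<L}B_\ell^\dagger B_\ell+B_L^\dagger XB_L ,
\]
which tends to $T$ almost surely.

Finally, \eqref{eq:step} gives $\lambda_1'=1$ and
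$\lambda_{k+1}'\ge1+\lambda_k$, so $\lambda_1=1$ and $\lambda_k\ge k$ by
induction. In particular $\lambda_1<\lambda_2$. If $\lambda_k<\lambda_{k+1}$
almost surely, then $\kappa_k<\lambda_{k+1}\le\kappa_{k+1}$, and so
$\lambda'_{k+1}<\lambda'_{k+2}$. Simplicity follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $A=T/N$, $x_p=\tr A^p$ and $\phi_p=u^\dagger A^pu$.

\emph{Step 1. A priori bounds.} The matrices
$D_L=B_{L-1}^\dagger B_{L-1}-B_L^\dagger B_L$ are positive semidefinite. They
satisfy $\sum_{L\ge1}D_L=I$, $\sum_{L\ge1}LD_L=T$ and
$\E\Tr D_L=(1-1/N)^{L-1}$. Jensen's inequality, applied in each eigenvector of
$T$, gives $\Tr T^p\le\sum_LL^p\Tr D_L$. Therefore
\[
  \E x_p\le N^{-p-1}\sum_{L\ge1}L(L+1)\cdots(L+p-1)
  \Bigl(1-\frac1N\Bigr)^{L-1}=p!\,.
\]
Since $x_p^q\le x_{pq}$, $\phi_p^q\le\phi_{pq}$ and $\E\phi_p=\E x_p$, each
$x_p$ and $\phi_p$ is bounded in every $L^q$, $q<\infty$, uniformly in $N$. The
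second moments on the sphere give $\E|\phi_p-x_p|^2\le2\E x_{2p}/N$. Hence
$\phi_p-x_p\to0$ in every such $L^q$.

\emph{Step 2. One step of the chain.} Set
\[
  V_p(x)=-p\,[z^p]\log\Bigl(1+\sum_{g\ge1}x_gz^g\Bigr).
\]
This equals $-px_p$ plus a polynomial in $x_1,\ldots,x_{p-1}$. Taking
logarithms in $\det(I-z\Pi A\Pi)=\det(I-zA)\,u^\dagger(I-zA)^{-1}u$ gives
\[
  \Tr(\Pi A\Pi)^p=\Tr A^p+V_p(\phi),
\]
which is the cyclic-cut expansion of \cite[\S6.2]{Lee}. Expand
$(T'/N)^p=(\Pi A\Pi+I/N)^p$ binomially. By Step 1,
\begin{equation}\label{eq:increment}
  Z_p:=N\bigl(\tr(T'/N)^p-x_p\bigr)=px_{p-1}+V_p(x)+o(1),
\end{equation}
where the error tends to zero in $L^2$.

\emph{Step 3. The fixed point.} By Lagrange inversion,
$M(z)=\sum_{p\ge0}M_pz^p$ solves $\log M=zM$. Equivalently,
$pM_{p-1}+V_p(M_1,M_2,\ldots)=0$ for all $p\ge1$. Suppose that $x_g\to M_g$ in
$L^2$, and hence in every $L^q$, for $g<p$. Then \eqref{eq:increment} reads
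$Z_p=-p(x_p-M_p)+o(1)$. By Lemma~\ref{lem:stationary}, $x_p+Z_p/N$ has the law
of $x_p$. Comparing second moments about $M_p$ gives
\[
  0=2\,\E\bigl[(x_p-M_p)Z_p\bigr]+N^{-1}\E Z_p^2
   =-2p\,\E(x_p-M_p)^2+o(1).
\]
Induction on $p$ proves the convergence of moments.

\emph{Step 4. The limiting measure.} Since $M_p^{1/p}\to\eur$, the method of
moments gives a weak limit $\nu$ on $[0,\eur]$. Its Cauchy transform
$G(z)=M(1/z)/z$ satisfies
\begin{equation}\label{eq:G}
  zG(z)=\eur^{G(z)},\qquad G(z)=-W_0(-1/z),\qquad G(\eur)=1,
\end{equation}
where $W_0$ is the principal Lambert function. The values of $-W_0$ on the two
sides of its cut are $b\cot b\pm\ii b$, $0<b<\pi$ \cite{Corless}. Also $G$
grows only logarithmically at $0$, so $\nu$ has no atom there. Stieltjes
inversion gives the stated density.
\end{proof}

%-----------------------------------------------------------------------
\section{Dickman functions and the exact law}\label{sec:dickman}
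%-----------------------------------------------------------------------

The scalar chain $y\mapsto U(1+y)$ has transition density
\[
  q(x,y)=\frac{\mathbf 1\{y<1+x\}}{1+x},\qquad x,y\ge0 .
\]
The $\rho_k$ are its left eigenfunctions. The equation \eqref{eq:rho} and the
polynomial solutions of its adjoint are classical in sieve theory, see
\cite{Wheeler}. We derive what we need from two standard facts about Dickman's
function \cite[Ch.~III.5]{Tenenbaum},
\[
  0<\rho_1(y)\le\frac1{\Gamma(y+1)},
  \qquad
  \int_0^\infty\eur^{ty}\rho_1(y)\,dy=\eur^{\gamma+J(t)}\quad(t\in\C).
\]

\begin{lemma}[Eigenfunctions]\label{lem:eigen}
Each $\rho_k$ has bounded variation and is integrable against every
exponential. For $j,k\ge1$,
\begin{equation}\label{eq:eigen}
  \int_0^\infty\rho_k(x)q(x,y)\,dx=\frac{\rho_k(y)}k,
  \qquad
  \int_0^\infty p_j(y)\rho_k(y)\,dy=\delta_{jk}.
\end{equation}
For $y>0$ and every real $\alpha$,
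\begin{equation}\label{eq:inversion}
  \rho_k(y)=-\frac1{2\pi\ii}\int_{\alpha-\ii\infty}^{\alpha+\ii\infty}
  \eur^{-ty}\Phi(t)^k\,\frac{dt}t ,
\end{equation}
where the integral is the limit of symmetric truncations.
\end{lemma}

\begin{proof}
Extend $\rho_1$ by zero to the negative axis. Its distributional derivative
$\varpi$ is $\delta_0$ plus an absolutely continuous part on $[1,\infty)$. It
has all exponential moments, and $\int\eur^{ty}\,\varpi(dy)=\Phi(t)$. The
function $g=\rho_1*\varpi^{*(k-1)}$ has derivative $\varpi^{*k}$. Hence $g$ has
bounded variation, is continuous on $[0,\infty)$, equals $1$ on $[0,1]$, and
vanishes at infinity. Its transform is
\[
  \widehat g(t)=\int_0^\infty\eur^{ty}g(y)\,dy=-\Phi(t)^k/t .
\]
By \eqref{eq:Phi}, $(\Phi^k)'=-k\eur^t\widehat g$, which says that
$yg'(y)=-kg(y-1)$. Thus $g=\rho_k$, and Laplace inversion gives
\eqref{eq:inversion}. By \eqref{eq:rho},
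\[
  \int_{(y-1)_+}^\infty\frac{\rho_k(x)}{1+x}\,dx
  =-\frac1k\int_{\max(y,1)}^\infty\rho_k'(x)\,dx=\frac{\rho_k(y)}k .
\]
Finally, \eqref{eq:p} and the formula for $\widehat g$ give
\[
  \int_0^\infty p_j\rho_k
  =\frac1{2\pi\ii}\oint\Phi(s)^{k-j}\,\frac{\Phi'(s)}{\Phi(s)}\,ds
  =\delta_{jk},
\]
because $\Phi$ has a simple zero at the origin and no other zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\Delta(y)=\prod_{i<j}(y_j-y_i)$. We use the following result
\cite{Baryshnikov}. If a Hermitian matrix with eigenvalues $a_0<\cdots<a_n$ is
compressed to a uniformly random complex hyperplane, the new eigenvalues have
density $n!\,\Delta(y')/\Delta(a)$ on $a_0<y_1'<a_1<\cdots<y_n'<a_n$.

Apply this to $T-I$, for which $a=(0,1+y_1,\ldots,1+y_n)$ and
$\Delta(a)=\Delta(y)\prod_i(1+y_i)$. By \eqref{eq:step}, the compressed
eigenvalues are $y'_k=\lambda'_{k+1}-2$. For increasing positive sequences, the
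indicator of interlacing equals $\det[\mathbf 1\{y_j'<1+y_i\}]$ almost
everywhere. The chain $y\mapsto y'$ therefore has transition density
\begin{equation}\label{eq:KM}
  n!\,\frac{\Delta(y')}{\Delta(y)}\,\det\bigl[q(y_i,y'_j)\bigr]_{i,j=1}^n .
\end{equation}

Consider the signed density $\mathsf p(y)=\det[p_k(y_i)]\det[\rho_k(y_i)]$ on
$0<y_1<\cdots<y_n$. The polynomial $p_k$ has degree $k-1$ and leading
coefficient $(-1)^{k-1}\eur^{-k\gamma}/(k-1)!$. Hence $\mathsf p$ is the
function \eqref{eq:density}. Andr\'eief's identity and the second relation in
\eqref{eq:eigen} show that $\mathsf p$ has total mass one. The same identity
and the first relation give
\[
  \int_{0<y_1<\cdots<y_n}\det[\rho_k(y_i)]\,\det[q(y_i,y_j')]\,dy
  =\frac1{n!}\det[\rho_k(y'_j)] .
\]
So $\mathsf p$ is invariant under \eqref{eq:KM}.

Let $Q$ be the transition operator and let $f$ be bounded and continuous. Then
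$\int f\,\mathsf p=\int(Q^Lf)\,\mathsf p$ for all $L$. By
Lemma~\ref{lem:stationary} and dominated convergence, the right side tends to
$\E f(y_1,\ldots,y_n)$. Thus $\mathsf p$ is the joint density, and in particular
it is nonnegative. Since the $p_k$ and $\rho_k$ are biorthogonal, the process
is determinantal with kernel $K_n$ \cite{Borodin}.
\end{proof}

\begin{remark}
A residue computation gives $\int yp_k(y)\rho_k(y)\,dy=2k-1$. The theorem thus
yields $\E\Tr T=1+2n+n^2=N^2$, in agreement with $\E T=NI$.
\end{remark}

%-----------------------------------------------------------------------
\section{The longest detection time}\label{sec:longest}
%-----------------------------------------------------------------------

\subsection{The unitary ensemble}

Set
\[
  f(t)=\log t+J(t)-J(1)-\eur(t-1),\qquad d_k=(\eur k/2)^{1/3}.
\]
Then $f'(t)=\eur^t/t-\eur$ and $f(t)=\frac\eur6(t-1)^3+O((t-1)^4)$. By
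\eqref{eq:p} and \eqref{eq:inversion},
$p_k(x)\rho_k(y)=\eur^{x+1-y}\,\widetilde p_k(x)\widetilde\rho_k(y)$, where
\[
  \widetilde p_k(x)=\frac1{2\pi\ii}\oint\eur^{-kf(s)+(s-1)(x+1-\eur k)}\,ds,
  \qquad
  \widetilde\rho_k(y)=\frac1{2\pi\ii}\int_{\alpha+\ii\R}
  \eur^{kf(t)-(t-1)(y-\eur k)}\,\frac{dt}t .
\]

\begin{lemma}[Airy asymptotics]\label{lem:airy}
Let $x=\eur k+d_kX$. As $k\to\infty$, both $d_k\widetilde p_k(x)$ and
$d_k\widetilde\rho_k(x)$ converge to $\Ai(X)$, locally uniformly in $X$. For
each $R>0$ there is $C_R$ such that
\[
  |\widetilde p_k(x)|+|\widetilde\rho_k(x)|\le C_R\,d_k^{-1}\eur^{-X}
  \qquad(k\ge1,\ X\ge-R,\ x\ge1).
\]
\end{lemma}

\begin{proof}
Put $\delta=1/d_k\le0.91$. We use the circle $|s|=1-\delta$ and the line
$\re t=1+\delta$. Note that $k|f(1\pm\delta)|\le C$ and
$k\delta=2d_k^2/\eur$.

\emph{Step 1. The circle.} With $r=1-\delta$ and $0\le\theta\le\pi$,
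\[
  \frac d{d\theta}\re f(r\eur^{\ii\theta})
  =\eur\,r\sin\theta-\eur^{r\cos\theta}\sin(r\sin\theta)
  \ge r(\eur-\eur^r)\sin\theta\ge c\,\delta\sin\theta .
\]
For $|\theta|\le\pi$, the integrand of $\widetilde p_k$ is therefore at most
\[
  C\eur^{-X}\exp\bigl(-(cd_k^2-Rd_k)(1-\cos\theta)\bigr)
  \le C_R\,\eur^{-X}\eur^{-c'd_k^2\theta^2}
\]
in modulus.

\emph{Step 2. The line.} For $\alpha\ge1$ we have
\[
  g_\alpha(b):=\re f(\alpha+\ii b)-f(\alpha)
  =\frac12\log\Bigl(1+\frac{b^2}{\alpha^2}\Bigr)
   -\int_0^1\eur^{\alpha u}\,\frac{1-\cos bu}u\,du .
\]
Hence $g_{1+\delta}(b)\le g_1(b)-\delta(1-\frac{\sin b}{b})$. On $[0,\pi]$,
$g_1'(b)=-\eur(\sin b-b\cos b)/(1+b^2)\le0$, so $g_1\le0$ there. For $b\ge\pi$
we use $\frac12\log(1+b^2)=\int_0^\infty\eur^{-u}(1-\cos bu)\,du/u$ and
$\eur^u-\eur^{-u}\ge2u$ to get
\[
  g_1(b)\le-2\Bigl(1-\frac1\pi\Bigr)+\frac2\eur<-\frac12 .
\]
Thus the integrand of $\widetilde\rho_k$ is at most
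$C\eur^{-X}\eur^{-cd_k^2b^2}$ in modulus for $|b|\le\pi$. On $|b|\ge\pi$ we
integrate $\eur^{-tx}$ by parts, using $x\ge1$ and
$(\Phi^k/t)'=\Phi^k(k\eur^t-1)/t^2$. This part contributes at most
$Ck\,\eur^{-k/2}\eur^{-X}$.

\emph{Step 3. The limit.} Integrating these estimates gives the stated bound.
Substitute $s=1+\delta z$ and $t=1+\delta z$ in the respective integrals. Since
$kf(1+\delta z)\to z^3/3$, dominated convergence gives the limits
\[
  \frac1{2\pi\ii}\int_{-1+\ii\R}\eur^{-z^3/3+zX}\,dz
  \quad\text{and}\quad
  \frac1{2\pi\ii}\int_{1+\ii\R}\eur^{z^3/3-zX}\,dz .
\]
Both equal $\Ai(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top} for $\beta=2$]
Let $x=\eur n+d_nX$ and $y=\eur n+d_nY$, with $X,Y\ge-R$. The rescaled process
has kernel
\[
  d_n\eur^{y-x}K_n(x,y)
  =\eur\,d_n\sum_{k=1}^n\widetilde p_k(x)\widetilde\rho_k(y).
\]
Put $v_k=\eur(n-k)/d_n$. For large $n$ we have $(x-\eur k)/d_k\ge X+v_k-1$ for
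all $k\le n$. Indeed, if $X+v_k\ge0$ this follows from $d_k\le d_n$, and
otherwise $v_k\le R$ and $d_n/d_k\to1$. The same holds for $y$. By
Lemma~\ref{lem:airy}, the $k$-th term is at most
$C_Rd_nd_k^{-2}\eur^{-X-Y-2v_k}$ in modulus. The terms with $k<n/2$ therefore
sum to $o(1)\eur^{-X-Y}$, and the others form a dominated Riemann sum of mesh
$\eur/d_n$. So the kernel is bounded by $C_R\eur^{-X-Y}$ and converges to
\[
  \int_0^\infty\Ai(X+v)\Ai(Y+v)\,dv .
\]
By Hadamard's inequality, the Fredholm series for the probability of no point in
a half-line $(X_0,\infty)$ converges to that of this Airy kernel. The latter is
the Tracy--Widom distribution function \cite{TW}. Replacing $y_n$ by
$\lambda_N$ and $n$ by $N$ does not affect the limit.
\end{proof}

\subsection{The orthogonal ensemble}

Here we compare a spherical integral with its expectation. This strategy is due
to Guionnet--Husson \cite{GH}. Step 2 below is a special case of the
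asymptotics of Guionnet--Ma\"ida \cite{GM}, and we include its short proof.

\begin{proof}[Proof of Theorem~\ref{thm:top} for $\beta=1$]
Since $\eur$ lies in the support of $\nu$, Theorem~\ref{thm:global} gives the
lower bound. For the upper bound, let
$\mathcal I(T)=\int\exp(v^\top Tv/2)\,dv$, where $dv$ is the uniform probability
measure on the real unit sphere.

\emph{Step 1. The expectation.} For fixed $v$, we have
$\|B_Lv\|^2=b_1\cdots b_L$ with independent $b_i\sim\Beta(\frac n2,\frac12)$.
Hence
\[
  \tfrac12\,v^\top Tv\le1+\sum_{j\ge1}\prod_{i\le j}b_{2i-1}b_{2i}.
\]
The law $\Beta(\frac n2,\frac12)$ is stochastically dominated by
$\Beta(\frac{n+1}2,\frac12)$, and the product of independent variables with
these two laws is $\Beta(\frac n2,1)$. So $b_{2i-1}b_{2i}$ is dominated by
$\Beta(\frac n2,1)$. The successive products of independent $\Beta(\frac n2,1)$
variables form a Poisson process on $(0,1)$ of intensity $\frac n2\,du/u$.
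Campbell's formula gives $\E\mathcal I(T)\le\exp(1+nJ(1)/2)$. By Markov's
inequality, for every $\varepsilon>0$,
\begin{equation}\label{eq:annealed}
  \Pr\Bigl(\frac2N\log\mathcal I(T)>J(1)+\varepsilon\Bigr)\longrightarrow0 .
\end{equation}

\emph{Step 2. The effect of an outlier.} Fix $x>\eur$ and let
$U(x)=\int\log(x-\lambda)\,d\nu(\lambda)$. Consider deterministic matrices
$A=\operatorname{diag}(a_1,\ldots,a_N)\ge0$ with $\ESD(A)\to\nu$ and
$a_N\ge x$. We claim that
\begin{equation}\label{eq:quenched}
  \liminf\frac2N\log\mathcal I(NA)\ge x-1-U(x).
\end{equation}
Write $v=g/\|g\|$ with $g\sim\mathcal N(0,I/N)$. Introduce a second law under
which the coordinates are independent, with
\[
  g_i\sim\mathcal N\Bigl(0,\frac1{N(x-\min(a_i,\eur))}\Bigr)\quad(i<N),
  \qquad
  g_N\sim\mathcal N\Bigl(\sqrt{1-G(x)},\frac1N\Bigr).
\]
Here $G(x)<G(\eur)=1$. Its entropy relative to the first law is
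$\frac N2(U(x)+o(1))$. Under the second law, in probability, $\|g\|^2\to1$ and
\[
  g^\top Ag\ge\bigl(xG(x)-1\bigr)+x\bigl(1-G(x)\bigr)-o(1)=x-1-o(1).
\]
As $A\ge0$, the mean of $v^\top Av$ under this law is at least $x-1-o(1)$.
Jensen's inequality now gives \eqref{eq:quenched}.

\emph{Step 3. Comparison.} With $G=G(x)$ we have $U(x)=xG-1-\log G-J(G)$.
Indeed, by \eqref{eq:G} both sides have derivative $G$, and both are
$\log x+o(1)$ at infinity. Thus $x-1-U(x)$ equals $J(1)$ at $x=\eur$, and its
derivative $1-G(x)$ is positive for $x>\eur$. In view of
Theorem~\ref{thm:global}, the bounds \eqref{eq:annealed} and
\eqref{eq:quenched} force $\Pr(\lambda_N\ge xN)\to0$.
\end{proof}

%-----------------------------------------------------------------------
\section{The shortest detection times}\label{sec:shortest}
%-----------------------------------------------------------------------

\subsection{Convergence to the integers}

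The scale $1/\log N$ comes from the following estimate.

\begin{lemma}[The inverse trace]\label{lem:inverse}
In both ensembles, $\Tr T^{-1}/\log N\to1$ in $L^1$.
\end{lemma}

\begin{proof}
Since $\lambda_i\ge i$, we have $\Tr T^{-1}\le1+\log N$. By \eqref{eq:step} and
\eqref{eq:cramer} at $z=-1$,
\[
  \det T'=\det(I+T)\;u^\dagger(I+T)^{-1}u .
\]
The logarithms of $\det T'$ and $\det T$ have the same finite mean. Jensen's
inequality therefore gives
\[
  \E\Tr T^{-1}\ge\E\sum_i\log\Bigl(1+\frac1{\lambda_i}\Bigr)
  =-\E\log u^\dagger(I+T)^{-1}u
  \ge\log\frac N{1+\log N}.
\]
Together with the deterministic upper bound, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bottom}]
The first assertion is in Lemma~\ref{lem:stationary}. Put
$X_j=(\lambda_j-j)\log N$ and $\Gamma_0=0$. We show by induction on $k$ that
$(X_1,\ldots,X_k)$ converges in law to $(\Gamma_0,\ldots,\Gamma_{k-1})$. For
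$k=1$ this holds because $X_1=0$.

Assume it for $k$. With probability tending to one, $\lambda_j\le j+\frac14$
for all $j\le k$, and we work on this event. Fix $j\le k$ and set
\[
  R_j(z)=\sum_{i\ne j}\frac{w_i}{\lambda_i-z},\qquad j\le z\le j+\tfrac12 .
\]
The terms with $i<j$ are bounded in probability. For $i>j$, the inequality
$\lambda_i\ge i$ gives $0\le(\lambda_i-z)^{-1}-\lambda_i^{-1}\le C_ji^{-2}$. It
also shows that the centred sum $\sum_i(w_i-1)/\lambda_i$ has bounded variance.
Hence $\sup_z|R_j(z)-\Tr T^{-1}|$ is bounded in probability. By
Lemma~\ref{lem:inverse}, $R_j(z)/\log N\to1$ in probability, uniformly in $z$.

The left side of \eqref{eq:secular} is $R_j(z)-w_j/(z-\lambda_j)$. It increases
on $(\lambda_j,\lambda_{j+1})$, and it is positive at $j+\frac12$ with
probability tending to one. In that case $\kappa_j<j+\frac12$ and
$\kappa_j-\lambda_j=w_j/R_j(\kappa_j)$. By \eqref{eq:step},
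\[
  \bigl(\lambda'_{j+1}-(j+1)\bigr)\log N=X_j+w_j+o(1)
  \quad\text{in probability},\qquad1\le j\le k .
\]
The $w_j$ are independent of each other and of $T$, and $\Gamma_{j-1}+w_j$ has
the law of $\Gamma_j$. Since $\lambda'$ has the law of $\lambda$, the claim
holds for $k+1$.
\end{proof}

\subsection{Contours for the melting regime}

From now on $\beta=2$, and $m$ and $a$ are as in Theorem~\ref{thm:melt}. Thus
$a\sim\log N$ and $m/a^2\to\sigma$. We take $N$ large.

On $\C\setminus[0,\infty)$ let $F(t)=-E_1(-t)$, where
$E_1(z)=\int_z^\infty\eur^{-u}\,du/u$. The standard series and asymptotic
expansion of $E_1$ give $\Phi=\eur^F$, $F'(t)=\eur^t/t$, and
\begin{equation}\label{eq:H}
  H(t):=\frac{F(t)}{F'(t)}=1+\frac1t+\frac2{t^2}+O(|t|^{-3}),
  \qquad t\to\infty,\quad|\arg(-t)|\le\frac{3\pi}4 .
\end{equation}
This expansion may be differentiated. The first contour is the positively
oriented boundary of
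\[
  \Omega=\{\alpha+\ii b:\ |b|<\pi,\ \alpha<b\cot b\}.
\]

\begin{lemma}[The $s$-contour]\label{lem:s}
The function $\Phi$ extends to a homeomorphism from
$\overline\Omega\cup\{\infty\}$ onto its image, with $\Phi(\infty)=1$. On
$\partial\Omega\setminus\{1\}$ we have $F'>0$ and $|\im F|\le\pi$. If $s$ and
$s_*$ lie on the same half of $\partial\Omega$ and $\eta=\re(s-s_*)$, then
\begin{equation}\label{eq:descent}
  \re F(s)\ge\re F(s_*)+F'(s_*)(\eur^\eta-1).
\end{equation}
\end{lemma}

\begin{proof}
A boundary point has the form $s=b\cot b+\ii b=\frac b{\sin b}\eur^{\ii b}$, so
$F'(s)=\eur^{\re s}/|s|>0$. Since $d\log\Phi=F'\,ds$, the argument of $\Phi$
increases strictly with $b$. By \eqref{eq:H}, $F\to0$ and $\Phi\to1$ at
infinity in $\overline\Omega$. The function $\Phi$ has exactly one zero in
$\Omega$, so the total increase of its argument is $2\pi$. By symmetry the
increase is $\pi$ on each half, which gives $|\im F|\le\pi$. It also follows
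that $\Phi$ is injective on the Jordan curve $\partial\Omega\cup\{\infty\}$, and
hence on the closed domain by the argument principle.

Along either half, $d\re F=F'\,d\eta$, and $|s|$ decreases as $\eta$ increases.
So $F'(s)\ge F'(s_*)\eur^\eta$ for $\eta\ge0$, with the reverse inequality for
$\eta\le0$. Integration gives \eqref{eq:descent}.
\end{proof}

The second contour is a level curve of $|F|$. Put $h=H(-a)$ and
$\varepsilon=-F(-a)=mh/n$, and define $t(b)$ by
\[
  t'(b)=\ii H(t(b)),\qquad t(0)=-a .
\]
Then $F(t(b))=-\varepsilon\eur^{\ii b}$.

\begin{lemma}[The $t$-contour]\label{lem:t}
The curve $t(b)$ is defined for all real $b$, with $|t(b)|\ge a/2$ and
$t'(b)=\ii+O(1/a)$. It may replace the vertical line in \eqref{eq:inversion}.
It also has the following properties.
\begin{enumerate}
\item For bounded $b$, $\;t(b)+a=\ii hb+b^2/(2a^2)+O(a^{-3})$.
\item If $y/a^2$ stays in a compact subset of $(0,\infty)$, then
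$|\eur^{-(t(b)+a)y}|\le C/(1+b^2)$ for all $b$.
\item There is $b_*=\pi+o(1)$ with $t(\pm b_*)\in\partial\Omega$ such that the
solutions $s\in\overline\Omega$ of $\Phi(s)=\Phi(t(b))$ are exactly the points
$t(\omega)$ with $|\omega|\le b_*$ and $b-\omega\in2\pi\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
While $t$ remains in the sector of \eqref{eq:H} with $|t|\ge a/2$, we have
$t'=\ii+O(1/a)$, and so $t(b)=-a+\ii b+O(|b|/a)$. This estimate keeps the curve
in that region for all $b$. Property (1) follows from $t'(0)=\ii h$ and
$t''=-HH'=t^{-2}+O(|t|^{-3})$. Next,
\[
  \re t'(b)=-\im H(t(b))=\frac{b(1+O(1/a))+O(1)}{a^2+b^2}.
\]
Integrating gives
\[
  \tfrac14\log(1+b^2/a^2)-Ca^{-2}\le\re t(b)+a\le\log(1+b^2/a^2)+Ca^{-2}.
\]
The lower bound and Bernoulli's inequality give (2).

Far from the origin in the sector, $|F|$ increases strictly from left to right,
because $\re(1/H)>0$. So $F$ is bounded on the horizontal segment joining the
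line $\re t=-a$ to $t(b)$, for large $|b|$. For fixed $N$, this segment has
length $O(\log|b|)$, and the integrand in \eqref{eq:inversion} is $O(1/|b|)$ on
it. The integrand is entire, so the contour may be moved.

Near $\re s=-a$ the curve is almost vertical, while $\partial\Omega$ consists of
two almost horizontal arcs at heights $\pm\pi+o(1)$. Hence
$t(\omega)\in\overline\Omega$ exactly when $|\omega|\le b_*$, for some
$b_*=\pi+o(1)$. Suppose that $s\in\overline\Omega$ and
$\Phi(s)=\Phi(t(b))$. This value is $1+o(1)$, uniformly in $b$, so
$\re s\to-\infty$ by Lemma~\ref{lem:s}. Then $F(s)=o(1)$, and therefore
$F(s)=F(t(b))$. In particular $|F(s)|=\varepsilon$, and the horizontal
monotonicity of $|F|$ places $s$ on the curve. This proves (3).
\end{proof}

\subsection{The limiting kernel}

\begin{proof}[Proof of Theorem~\ref{thm:melt}]
By \eqref{eq:H}, $m/h=m+m/(1+a)+o(1)$. Let $x=m/h+X$ and $y=m/h+Y$. We prove
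that
\begin{equation}\label{eq:goal}
  \eur^{a(x-y)}K_n(x,y)\longrightarrow\mathcal K_\sigma(X,Y)
\end{equation}
uniformly for bounded $X$ and $Y$. The prefactor does not change the correlation
functions, and locally uniform convergence of kernels implies convergence of
determinantal processes. The shift $\lambda_{k+1}=y_k+2$ is harmless, because
$\mathcal K_\sigma(X+1,Y+1)=\mathcal K_\sigma(X,Y)$. So \eqref{eq:goal} proves
the theorem.

\emph{Step 1. A double integral.} Put $r=\Phi(t)/\Phi(s)$. Let $t$ run over the
curve of Lemma~\ref{lem:t}, and $s$ over a circle about $0$ inside which
$|\Phi(s)|<\frac12$. We have
\[
  \sum_{k=1}^nr^k=\frac{r^n}{1-1/r}-\frac{\Phi(t)}{\Phi(t)-\Phi(s)},
\]
and the last term is analytic in $s$ inside the circle. By \eqref{eq:p} and
\eqref{eq:inversion},
\[
  \eur^{a(x-y)}K_n(x,y)=\frac1{(2\pi\ii)^2}\int dt\oint ds\;
  \eur^{(s+a)x-(t+a)y}\,\frac{\eur^s}{t}\,\frac{r^n}{1-1/r}.
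\]
For almost every $t$ we expand the circle to $\partial\Omega$. There is no
contribution from $\re s=-\infty$, since $\eur^{s(x+1)}\to0$ and
$\Phi(s)\to1\ne\Phi(t)$ there. The poles crossed are given by
Lemma~\ref{lem:t}(3). They are simple, and the $s$-derivative of $1-1/r$ at a
pole is $-\eur^s/s$. Writing $b=\omega+2\pi j$, we obtain
\begin{equation}\label{eq:residues}
  \eur^{a(x-y)}K_n(x,y)
  =\frac1{2\pi\ii}\sum_{j\in\Z}\int_{-b_*}^{b_*}
  \eur^{(t(\omega)+a)x-(t(b)+a)y}\,\frac{t(\omega)}{t(b)}\,t'(b)\,d\omega
  +\mathcal E,
\end{equation}
where $\mathcal E$ is the same double integral with $s\in\partial\Omega$. Its
absolute convergence is verified below.

\emph{Step 2. The residues.} For bounded $b$, Lemma~\ref{lem:t}(1) gives
\[
  (t(b)+a)y=\ii mb+\ii bY+\sigma b^2/2+o(1),
\]
and similarly for $(t(\omega)+a)x$. Since $m$ is an integer,
$\eur^{\ii m(\omega-b)}=1$. By Lemma~\ref{lem:t}(2), the integrands in
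\eqref{eq:residues} are bounded by $C/(1+b^2)$. The sum therefore converges to
\eqref{eq:lattice-kernel}. It remains to show that $\mathcal E\to0$.

\emph{Step 3. The numerator.} By conjugation symmetry we may restrict $s$ to the
upper half of $\partial\Omega$. Put $s_*=t(b_*)$, $\eta=\re(s-s_*)$ and
$m_*=nF'(s_*)$. Recall that $F=F'H$, with $F'(s_*)>0$, $|F(s_*)|=\varepsilon$
and $H(s_*)=1+O(1/a)$. Since $m=O(a^2)$, it follows that
\[
  m_*=m+O(\sqrt m)=x+O(\sqrt m),
  \qquad
  n\re F(s_*)=n\varepsilon\cos\arg H(s_*)\ge n\varepsilon-C .
\]
As $\re F(t)\le\varepsilon$, inequality \eqref{eq:descent} gives
$|r|^n\le C\exp(-m_*(\eur^\eta-1))$. Also $\re s_*+a=O(a^{-2})$, so
$|\eur^{(s+a)x}|\le C\eur^{x\eta}$ and $|\eur^s/t|\le C\varepsilon\eur^\eta$.
With Lemma~\ref{lem:t}(2), this yields, for $t=t(b)$,
\begin{equation}\label{eq:numerator}
  \Bigl|\eur^{(s+a)x-(t+a)y}\,\frac{\eur^s}t\,r^n\Bigr|
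  \le\frac{C\varepsilon}{1+b^2}
  \exp\bigl(-m_*(\eur^\eta-1-\eta)+C\sqrt m\,|\eta|\bigr).
\end{equation}

\emph{Step 4. The denominator.} Since $|\im(F(s)-F(t))|\le\pi+\varepsilon$,
\[
  |1-1/r|=\bigl|1-\eur^{F(s)-F(t)}\bigr|
  \ge c\min\bigl(1,|F(s)-F(t)|\bigr)
  \ge c\,\varepsilon\min\Bigl(1,\Bigl|\frac{F(s)}{F(t)}-1\Bigr|\Bigr).
\]
Let $\ell(b)$ be the distance from $b-b_*$ to $2\pi\Z$. For $|\eta|\le1$ the
contour is almost horizontal and $(\log F)'=1+O(1/a)$. Hence
\[
  \frac{F(s)}{F(t(b))}=\exp\bigl((1+o(1))\eta-\ii(b-b_*)\bigr),
\]
which is at distance at least $c(|\eta|+\ell(b))$ from $1$. For $\eta\le-1$ the
modulus of this ratio is at most $\eur^{-1}+o(1)$, by \eqref{eq:H}. For
$\eta\ge1$ it is at least $\eur-o(1)$, by \eqref{eq:descent}. In all cases,
\begin{equation}\label{eq:denominator}
  |1-1/r|\ge c\,\varepsilon\sqrt{\ell(b)\min(1,|\eta|)}.
\end{equation}

\emph{Step 5. Conclusion.} The quotient of \eqref{eq:numerator} by
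\eqref{eq:denominator} factorizes. The integral of
$(1+b^2)^{-1}\ell(b)^{-1/2}$ over $\R$ is bounded. In the variable $s$, the
range $|\eta|\le1$ contributes at most
\[
  C\int_{-1}^1\eur^{-cm\eta^2+C\sqrt m\,|\eta|}\,|\eta|^{-1/2}\,d\eta
  =O(m^{-1/4}).
\]
For $|\eta|\ge1$ the exponential in \eqref{eq:numerator} is at most
$\eur^{-cm|\eta|}$. Since $|ds|\le|d\eta|+|d\im s|$, this range contributes
$O(\eur^{-cm})$. Thus $\mathcal E=O(m^{-1/4})$, and \eqref{eq:goal} follows.
\end{proof}

%-----------------------------------------------------------------------
\end{document}
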